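\documentclass[leqno]{amsart}
\usepackage{amssymb,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\R}{\mathbb{R}}

\title[The shape derivative for ultrasound focusing]
{A short proof of the shape derivative formula for nonlinear ultrasound focusing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Muhr, Nikoli\'c, Wohlmuth and Wunderlich expressed the shape derivative of a
tracking functional, constrained by Westervelt's equation, as an integral over
the surface of an acoustic lens. We give a shorter proof of their theorem under
the same hypotheses. Up to a quadratic remainder, the increment of the cost is
an integral over the thin layer in which the material changes. One energy
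estimate allows us to replace the perturbed pressure there by the transported
reference pressure, and rescaling the layer gives the formula. No volume
representation of the derivative and no Rellich-type identity is needed.
\end{abstract}

\maketitle

\section{Introduction}
In lithotripsy and related therapies, a strong ultrasound pulse is concentrated
on a small target by a lens placed in a fluid. To improve the lens by a descent
method, one has to know how the pressure on the target responds to a
displacement of the lens surface. Since the pressure solves a quasilinear wave
equation whose coefficients jump across that surface, this is a question of
shape sensitivity for a nonlinear transmission problem.

For Westervelt's equation, the shape of the radiating boundary was studied by
Kaltenbacher and Peichl~\cite{KP}, and the shape of a lens, in a model with
nonlinear damping, by Nikoli\'c and Kaltenbacher~\cite{NK}. With the classical
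linear damping, Muhr, Nikoli\'c, Wohlmuth and
Wunderlich~\cite[Theorem~4.2]{MNWW} obtained a boundary formula that pairs the
gradient of the state \emph{inside} the lens with the gradient of the adjoint
state \emph{outside} it. Their proof follows the variational method of Ito,
Kunisch and Peichl~\cite{IKP}. After a continuity estimate for the state, the
transformed equation is differentiated to give a volume formula. This is
integrated by parts with a Rellich-type identity from~\cite{KP}, the interior
terms are cancelled against the two equations, and the interface terms are
regrouped in several stages. The averaged adjoint method and the tensor
representation of Laurain and Sturm~\cite{LS} organize such calculations in
general. They also pass through the volume formula, and the conversion
in~\cite[Proposition~3.3]{LS} asks for piecewise $W^{1,1}$ tensors and a $C^2$
interface, which is more than \cite{MNWW} assumes.

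A different route is known for the linear conductivity equation. One subtracts
the weak formulations without transforming them, as in Alessandrini's
identity~\cite{Al}, and studies an integral over the layer between the old and
the new interface. This was done by Ammari, Beretta, Francini, Kang and
Lim~\cite{ABFKL} and by Beretta, Francini and Vessella~\cite{BFV}, who pass to
the limit by means of pointwise gradient estimates for the perturbed solutions.

Our aim is to prove the theorem of~\cite{MNWW} by the layer method without any
such estimates. The observation that makes this possible is that the layer has
width $O(\tau)$ when the deformation has size $\tau$. An error of size $O(\tau)$
in $L^2$, tested against a fixed $L^2$ function on the layer, therefore
contributes only $o(\tau)$. So Lipschitz continuity of the transported state in
the energy norm, the kind of estimate on which \cite{IKP} rests, is already
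enough. The mixed product of gradients then appears by itself: where the lens
advances, the layer is lens for the perturbed state and still fluid for the
adjoint state.

Section~\ref{sec:setting} fixes the model and the hypotheses.
Section~\ref{sec:calculus} introduces the deformations and proves the energy
estimate, and Section~\ref{sec:derivative} proves the formula. Only textbook
facts on Sobolev spaces and on the Neumann problem for the Laplacian are quoted.

\section{Problem setting}\label{sec:setting}
The setting is that of~\cite[Theorem~4.2]{MNWW}. A bounded Lipschitz domain
$\Omega\subset\R^d$, $d\in\{1,2,3\}$, contains the lens $\Omega_l$ and the fluid
$\Omega_f=\Omega\setminus\overline{\Omega}_l$, both of class $C^{1,1}$. The
interface $\Gamma=\partial\Omega_l\cap\partial\Omega_f$ does not meet
$\partial\Omega$, because $\Omega$ has density one at its points. It is thus a
compact $C^{1,1}$ hypersurface in $\Omega$ (a finite set if $d=1$), and we orient
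it by the outer unit normal $n_l$ of the lens. We write $v_l$, $v_f$ for the
restrictions of a function $v$ and for their traces, and
$\jump{v}=v_l-v_f$ on $\Gamma$. The coefficients $c>0$, $b>0$ and $k\in\R$ are
constant on each of $\Omega_l$ and $\Omega_f$, so that $\jump{c^2}$, $\jump{b}$
and $\jump{k}$ are numbers.

The outer boundary consists of an excited part $\Gamma_n$ and an absorbing part
$\Gamma_a$. Put $Q=(0,T)\times\Omega$, $\Sigma_n=(0,T)\times\Gamma_n$ and
$\Sigma_a=(0,T)\times\Gamma_a$. Given the excitation $g$, the pressure $u$
satisfies $u(0)=\dot u(0)=0$ and Westervelt's equation in the weak form
\begin{equation}\label{state}
\begin{aligned}
&\int_Q\bigl\{\partial_t^2(u-ku^2)\,\phi
 +(c^2\nabla u+b\nabla\dot u)\cdot\nabla\phi\bigr\}\\
&\qquad+\int_{\Sigma_a}\Bigl(c\dot u+\frac bc\,\ddot u\Bigr)\phi
 =\int_{\Sigma_n}(c^2g+b\dot g)\,\phi
\end{aligned}
\end{equation}
for all $\phi\in L^2(0,T;H^1(\Omega))$.

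\subsection{Solvability of the state problem}
Let
\[
\mathcal P=\bigl\{v\in H^2(0,T;L^2(\Omega))\cap W^{1,\infty}(0,T;H^1(\Omega)):\
\dot v|_{\Gamma_a}\in H^1(0,T;L^2(\Gamma_a))\bigr\}.
\]
For $v\in\mathcal P$, the function $\dot v$ is weakly continuous with values in
$H^1(\Omega)$, so initial and final conditions are inherited by the traces on
$\Gamma_a$. Fix $\bar m,\bar a>0$ with $2\bar a\|k\|_{L^\infty(\Omega)}<1$. Let
$\mathcal U$ be the set of all $v\in\mathcal P\cap C([0,T];L^\infty(\Omega))$
such that $v(0)=\dot v(0)=0$ and
\[
\|v\|_{L^\infty(Q)}\le\bar a,\qquad
\|\dot v\|_{L^\infty(0,T;L^2(\Omega))},\ \|\nabla\dot v\|_{L^2(Q)},\
\|\ddot v\|_{L^2(Q)}\le\bar m.
\]
Since $H^1(\Omega)\hookrightarrow L^4(\Omega)$, we have
$v^2\in H^2(0,T;L^2(\Omega))$ for $v\in\mathcal U$.

\begin{assumption}\label{A1}
Problem \eqref{state} has a unique solution in $\mathcal U$.
\end{assumption}

Exactly as in~\cite[Section~3 and (11)]{MNWW}, this assumption is applied, with
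the same set $\mathcal U$, to the lens $\Omega_l$ and to its small deformations.

\subsection{The cost functional}
For a target $u_d\in L^2(Q)$ and a focal region $D$ with
$\overline D\subset\Omega_f$, the cost of the lens is
\[
J(u,\Omega_l)=\int_Q\chi_D\,(u-u_d)^2 .
\]

\subsection{The adjoint problem}
An adjoint state is a function $p\in\mathcal P$ with $p(T)=\dot p(T)=0$ and
\begin{equation}\label{adjoint}
\begin{aligned}
&\int_Q\bigl\{(1-2ku)\,\ddot p\,\zeta
 +(c^2\nabla p-b\nabla\dot p)\cdot\nabla\zeta\bigr\}\\
&\qquad+\int_{\Sigma_a}\Bigl(-c\dot p+\frac bc\,\ddot p\Bigr)\zeta
 =2\int_Q\chi_D\,(u-u_d)\,\zeta
\end{aligned}
\end{equation}
for all $\zeta\in L^2(0,T;H^1(\Omega))$. That there is such a $p$ is part of
Assumption~\ref{A2} below.

\section{Shape calculus}\label{sec:calculus}
We use the perturbations of the identity of Murat and Simon~\cite{MS}. Fix
$\Theta\in C^{1,1}(\overline\Omega,\R^d)$ with
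$\operatorname{supp}\Theta\cap(\overline D\cup\partial\Omega)=\emptyset$. For
small $|\tau|$, the map $F_\tau=\mathrm{id}+\tau\Theta$ is a diffeomorphism of
$\Omega$. Let $u_\tau\in\mathcal U$ be the state for the lens
$\Omega_{l,\tau}=F_\tau(\Omega_l)$. The shape derivative is
\[
dJ(u,\Omega_l)\Theta
=\lim_{\tau\to0}\frac{J(u_\tau,\Omega_{l,\tau})-J(u,\Omega_l)}{\tau}.
\]
Compositions with $F_\tau$ act on the space variable, and constants $C$ do not
depend on $\tau$.

Let $\chi$ and $\chi_\tau=\chi\circ F_\tau^{-1}$ be the indicator functions of
$\Omega_l$ and $\Omega_{l,\tau}$. The coefficients of the perturbed problem are
\begin{equation}\label{coeff}
\alpha+\jump{\alpha}(\chi_\tau-\chi)=\alpha\circ F_\tau^{-1},
\qquad\alpha\in\{c^2,b,k\}.
\end{equation}
In particular, they are unchanged near $\partial\Omega$. Put
$S_\varepsilon=\{x:\operatorname{dist}(x,\Gamma)<\varepsilon\}$ and fix
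$K>\max|\Theta|$. Then
\begin{equation}\label{support}
\chi_\tau(x)\ne\chi(x)\quad\Longrightarrow\quad
x,\ F_\tau^{-1}(x)\in S_{K|\tau|},
\end{equation}
because the segment joining these two points meets $\Gamma$ and is shorter than
$K|\tau|$.

\subsection{An auxiliary result on Lipschitz continuity}
Integrated once in time, Westervelt's equation is a parabolic equation with
memory; see, for instance,~\cite{KR}. In this form it gives the estimate we need
with no smallness condition on $T$ or $\bar m$.

\begin{lemma}\label{lem:stability}
Under Assumption~\ref{A1}, for small $|\tau|$,
\[
\|u_\tau-u\circ F_\tau^{-1}\|_{L^2(Q)}
+\|\nabla u_\tau-(\nabla u)\circ F_\tau^{-1}\|_{L^2(Q)}
+\|u_\tau-u\|_{L^2(Q)}\le C|\tau|.
\]
\end{lemma}

\begin{proof}
Set $u^\tau=u_\tau\circ F_\tau$, $z=u^\tau-u$, $Z(t)=\int_0^tz$ and
$a=1-k(u^\tau+u)$, so that
\[
\bigl(u^\tau-k(u^\tau)^2\bigr)-(u-ku^2)=az,\qquad
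a\ge1-2\bar a\|k\|_{L^\infty(\Omega)}>0 .
\]
As $u,u_\tau\in\mathcal U$, the functions $\dot a$,
$\partial_t(u^\tau-k(u^\tau)^2)$ and $\nabla u^\tau$ are bounded in
$L^\infty(0,T;L^2(\Omega))$, uniformly in $\tau$.

For $\psi\in H^1(\Omega)$, test the perturbed problem with the function equal to
$\psi\circ F_\tau^{-1}$ before time $t$ and to zero afterwards. A change of
variables gives
\begin{align*}
&\int_\Omega\Bigl\{I_\tau\,\partial_t\bigl(u^\tau-k(u^\tau)^2\bigr)\psi
 +M_\tau\Bigl(b\nabla u^\tau+c^2\int_0^t\nabla u^\tau\Bigr)\cdot\nabla\psi\Bigr\}\\
&\qquad+\int_{\Gamma_a}\Bigl(cu^\tau+\frac bc\,\dot u^\tau\Bigr)\psi
 =\int_0^t\!\int_{\Gamma_n}(c^2g+b\dot g)\,\psi ,
\end{align*}
where $I_\tau=\det DF_\tau=1+O(\tau)$ and
$M_\tau=I_\tau(DF_\tau)^{-1}(DF_\tau)^{-T}=\mathrm{Id}+O(\tau)$ uniformly on
$\Omega$. Subtracting the same identity for $\tau=0$, we find
\[
\int_\Omega\bigl\{\partial_t(az)\,\psi+(b\nabla z+c^2\nabla Z)\cdot\nabla\psi\bigr\}
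+\int_{\Gamma_a}\Bigl(cz+\frac bc\,\dot z\Bigr)\psi
\le C|\tau|\,\|\psi\|_{H^1(\Omega)} .
\]
Take $\psi=z(t)$ and use
$\partial_t(az)\,z=\frac12\partial_t(az^2)+\frac12\dot az^2$. With
$b_0=\min\{b_l,b_f\}$ and
$E=\int_\Omega(az^2+c^2|\nabla Z|^2)+\int_{\Gamma_a}\frac bc z^2$, this yields
\begin{align*}
\tfrac12\dot E+b_0\|\nabla z\|_{L^2(\Omega)}^2
&\le C\|z\|_{L^4(\Omega)}^2+C|\tau|\,\|z\|_{H^1(\Omega)}\\
&\le\tfrac12b_0\|\nabla z\|_{L^2(\Omega)}^2+C(E+\tau^2).
\end{align*}
The last step uses Young's inequality and Ehrling's inequality
$\|z\|_{L^4}^2\le\varepsilon\|\nabla z\|_{L^2}^2+C_\varepsilon\|z\|_{L^2}^2$,
which holds because $H^1(\Omega)\hookrightarrow L^4(\Omega)$ is compact for
$d\le3$. Since $E(0)=0$, Gronwall's lemma gives
$\|z\|_{L^2(0,T;H^1(\Omega))}\le C|\tau|$.

After composition with $F_\tau$, the three functions in the statement are
\[
z,\qquad \nabla z+\bigl((DF_\tau)^{-T}-\mathrm{Id}\bigr)\nabla u^\tau,\qquad
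z-\int_0^\tau\bigl((\nabla u)\circ F_\sigma\bigr)\cdot\Theta\,d\sigma ,
\]
and each of these is $O(\tau)$ in $L^2(Q)$.
\end{proof}

\section{Shape derivative of the cost functional}\label{sec:derivative}
We first show that, to leading order, the increment of the cost is carried by the
layer $\{\chi_\tau\ne\chi\}$. Given an adjoint state $p$, define on $Q$ the
vector fields
\begin{equation}\label{vw}
q=\jump{c^2}\nabla p-\jump{b}\nabla\dot p,\qquad
v=(u\dot u,\ \nabla u),\qquad w=(2\jump{k}\dot p,\ q).
\end{equation}

\begin{proposition}\label{prop:increment}
Let Assumption~\ref{A1} hold and let $p$ be an adjoint state. Then, as
$\tau\to0$,
\[
J(u_\tau,\Omega_{l,\tau})-J(u,\Omega_l)
=-\int_Q(\chi_\tau-\chi)\,(v\circ F_\tau^{-1})\cdot w+o(\tau).
\]
\end{proposition}

\begin{proof}
Test the perturbed problem with $p$ and move all time derivatives onto $p$. By
\eqref{coeff},
\begin{align*}
&\int_Q\bigl\{(u_\tau-ku_\tau^2)\,\ddot p
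 +(c^2\nabla p-b\nabla\dot p)\cdot\nabla u_\tau\bigr\}
 +\int_{\Sigma_a}\Bigl(-c\dot p+\frac bc\,\ddot p\Bigr)u_\tau\\
&\qquad=\int_{\Sigma_n}(c^2g+b\dot g)\,p
 +\int_Q(\chi_\tau-\chi)\bigl(\jump{k}u_\tau^2\,\ddot p-\nabla u_\tau\cdot q\bigr).
\end{align*}
Subtract the case $\tau=0$ and put $h=u_\tau-u$. Since
$(u_\tau-ku_\tau^2)-(u-ku^2)=(1-2ku)h-kh^2$, the left-hand side becomes that of
\eqref{adjoint} with $\zeta=h$, minus $\int_Qk\ddot p\,h^2$. The increment of the
cost equals $\int_Q\chi_D\,(2(u-u_d)h+h^2)$, so we arrive at the exact identity
\begin{equation}\label{exact}
\begin{aligned}
&J(u_\tau,\Omega_{l,\tau})-J(u,\Omega_l)\\
&\qquad=\int_Q(\chi_\tau-\chi)\bigl(\jump{k}u_\tau^2\,\ddot p-\nabla u_\tau\cdot q\bigr)
 +\int_Q(\chi_D+k\ddot p)\,h^2 .
\end{aligned}
\end{equation}

By Lemma~\ref{lem:stability}, the last integral is at most
$C|\tau|\,\|(\chi_D+k\ddot p)h\|_{L^2(Q)}$ in modulus. This is $o(\tau)$ by
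dominated convergence, as $|h|\le2\bar a$ and $h\to0$ in measure.

In the first integral, replace $u_\tau^2$ by $u^2\circ F_\tau^{-1}$ and
$\nabla u_\tau$ by $(\nabla u)\circ F_\tau^{-1}$. By Lemma~\ref{lem:stability},
\eqref{support} and $|u|,|u_\tau|\le\bar a$, the error is at most
\[
C|\tau|\,\bigl\|\,|\ddot p|+|q|\,\bigr\|_{L^2((0,T)\times S_{K|\tau|})}=o(\tau).
\]
An integration by parts in time in the term containing $\ddot p$ finishes the
proof.
\end{proof}

\subsection{Regularity at the interface}
So far no trace of a gradient has been used. To give such traces a meaning, we
now impose the second hypothesis of~\cite{MNWW}. For a fixed
$\tilde s\in(0,\frac12)$, let $\mathcal M(\Omega_i)$ be the space of all
$\varphi\in H^1(\Omega_i)$ with $\Delta\varphi\in L^2(\Omega_i)$ and
$\partial_n\varphi\in H^{\tilde s}(\partial\Omega_i)$, normed by the sum of these
three norms.

\begin{assumption}\label{A2}
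The state $u\in\mathcal U$ and an adjoint state $p\in\mathcal P$ satisfy
$u_i,p_i\in H^1(0,T;\mathcal M(\Omega_i))$ for $i\in\{l,f\}$.
\end{assumption}

Put $s=\frac12+\tilde s\in(\frac12,1)$. We need two standard facts about
$C^{1,1}$ domains.

First, the solution operator of the Neumann problem for $1-\Delta$ maps
$L^2(\Omega_i)\times H^{-1/2}(\partial\Omega_i)$ boundedly into $H^1(\Omega_i)$,
and $L^2(\Omega_i)\times H^{1/2}(\partial\Omega_i)$ boundedly into
$H^2(\Omega_i)$~\cite[Section~2.4]{Gr}. By interpolation,
\begin{equation}\label{embedding}
\mathcal M(\Omega_i)\hookrightarrow H^{1+s}(\Omega_i).
\end{equation}

Second, for small $\varepsilon$ the normal coordinates $x=y+rn_l(y)$ define a
bi-Lipschitz map of $\Gamma\times(-\varepsilon,\varepsilon)$ onto
$S_\varepsilon$, with Jacobian $1+O(r)$. As $s>\frac12$, the trace
theorem~\cite[Section~1.5]{Gr} bounds the $L^2$ norm of
$\varphi\in H^s(\Omega_i)$ on each slice $r=\mathrm{const}$ in $\Omega_i$ by
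$C\|\varphi\|_{H^s(\Omega_i)}$, uniformly in $r$. Integration in $r$ gives
\begin{equation}\label{strip}
\|\varphi\|_{L^2(\Omega_i\cap S_\varepsilon)}
\le C\sqrt\varepsilon\,\|\varphi\|_{H^s(\Omega_i)} .
\end{equation}

Let $\mathcal W$ be the space of all $v\colon Q\to\R^{1+d}$ with
$v_i\in L^2(0,T;H^s(\Omega_i))^{1+d}$ for $i\in\{l,f\}$, with its natural norm.
On $\Gamma$ we write $\theta=\Theta\cdot n_l$ and
$\theta^\pm=\max\{\pm\theta,0\}$.

\begin{lemma}\label{lem:layer}
For arbitrary $v,w\in\mathcal W$,
\[
\lim_{\tau\downarrow0}\frac1\tau\int_Q(\chi_\tau-\chi)\,(v\circ F_\tau^{-1})\cdot w
=\int_0^T\!\!\int_\Gamma\bigl(\theta^+\,v_l\cdot w_f-\theta^-\,v_f\cdot w_l\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{support}, \eqref{strip} and the Cauchy--Schwarz inequality, the quotient
on the left is bounded by $C\|v\|_{\mathcal W}\|w\|_{\mathcal W}$, uniformly in
$\tau$. By the trace theorem, so is the right-hand side. By density we may
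therefore assume that $v_i$ and $w_i$ are continuous on
$[0,T]\times\overline\Omega_i$.

Substitute $x=y+\tau\sigma n_l(y)$ with $y\in\Gamma$ and $|\sigma|<K$. Then
\[
\tau^{-1}dx=(1+O(\tau))\,d\sigma\,dy,\qquad
F_\tau^{-1}(x)=y+\tau\bigl(\sigma n_l(y)-\Theta(y)\bigr)+O(\tau^2).
\]
The point $x$ lies in the lens if $\sigma<0$ and in the fluid if $\sigma>0$. For
fixed $(y,\sigma)$ and small $\tau$, the point $F_\tau^{-1}(x)$ lies in the lens
if $\sigma<\theta(y)$ and in the fluid if $\sigma>\theta(y)$. Both points tend to
$y$. Hence the integrand, which is bounded, converges almost everywhere to
\[
\begin{cases}
\phantom{-}(v_l\cdot w_f)(t,y)&\text{if }0<\sigma<\theta(y),\\
-(v_f\cdot w_l)(t,y)&\text{if }\theta(y)<\sigma<0,\\
\phantom{-}0&\text{otherwise.}
\end{cases}
\]
Dominated convergence and integration in $\sigma$ give the claim.
\end{proof}

The main result follows by combining the proposition with the lemma.

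\begin{theorem}[{\cite[Theorem~4.2]{MNWW}}]\label{thm:main}
Let $\Omega_l$ and $\Omega_f$ be of class $C^{1,1}$, and let
Assumptions~\ref{A1} and~\ref{A2} hold. For every
$\Theta\in C^{1,1}(\overline\Omega,\R^d)$ with
$\operatorname{supp}\Theta\cap(\overline D\cup\partial\Omega)=\emptyset$, the
shape derivative $dJ(u,\Omega_l)\Theta$ exists and equals
\begin{equation}\label{formula}
-\int_0^T\!\!\int_\Gamma\Bigl(2\jump{k}\,u\dot u\dot p
+\jump{c^2}\,\nabla u_l\cdot\nabla p_f
+\jump{b}\,\nabla\dot u_l\cdot\nabla p_f\Bigr)\,\Theta\cdot n_l .
\end{equation}
\end{theorem}

\begin{proof}
Since \eqref{formula} is odd in $\Theta$, it suffices to let $\tau\downarrow0$.
The fields $v,w$ of \eqref{vw} belong to $\mathcal W$, by \eqref{embedding} and
because $H^{1+s}(\Omega_i)$ is an algebra for $d\le3$. So by
Proposition~\ref{prop:increment} and Lemma~\ref{lem:layer}, the difference
quotient of the cost converges to
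\begin{equation}\label{onesided}
-\int_0^T\!\!\int_\Gamma\bigl(\theta^+\,v_l\cdot w_f-\theta^-\,v_f\cdot w_l\bigr).
\end{equation}

It remains to see that the two products have the same time integral, a symmetry
also noted in~\cite{MNWW}. The functions $u$ and $p$ do not jump across $\Gamma$.
Hence neither do the first components of $v$ and $w$, and the vectors
$\jump{\nabla u}$, $\jump{\nabla p}$ are normal to $\Gamma$. By \eqref{state} and
\eqref{adjoint}, the fluxes $c^2\nabla u+b\nabla\dot u$ and
$c^2\nabla p-b\nabla\dot p$ have divergence in $L^2(Q)$, so their jumps are
tangent to $\Gamma$. Now apply the algebraic identity
\[
\jump{\alpha}\,(X_l\cdot Y_f-X_f\cdot Y_l)
=\jump{X}\cdot\jump{\alpha Y}-\jump{\alpha X}\cdot\jump{Y}
\]
to $(\alpha,X,Y)=(c^2,\nabla u,\nabla p)$ and to $(b,\nabla u,-\nabla\dot p)$,
and add. The traces of $\nabla u_i$ and $\nabla p_i$ lie in
$H^1(0,T;L^2(\Gamma))$ and vanish at $t=0$ and $t=T$, respectively, so we may
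integrate by parts in time. Almost everywhere on $\Gamma$ we obtain
\begin{align*}
&\int_0^T(v_l\cdot w_f-v_f\cdot w_l)\\
&\qquad=\int_0^T\Bigl(\jump{\nabla u}\cdot\jump{c^2\nabla p-b\nabla\dot p}
 -\jump{c^2\nabla u+b\nabla\dot u}\cdot\jump{\nabla p}\Bigr)=0,
\end{align*}
since each product pairs a normal vector with a tangent one. Thus
\eqref{onesided} equals $-\int_0^T\!\int_\Gamma\theta\,v_l\cdot w_f$. This is
\eqref{formula}, because
$-\int_0^T\nabla u_l\cdot\nabla\dot p_f=\int_0^T\nabla\dot u_l\cdot\nabla p_f$.
\end{proof}

\section{Conclusion and outlook}
The boundary formula is the limit of the exact identity \eqref{exact}, and each
of its three terms comes from the jump of one coefficient. The perturbed states
enter only through the bounds defining $\mathcal U$. Assumption~\ref{A2} enters
only through the piecewise $H^{3/2+\tilde s}$ regularity of $u$ and $p$. The
continuity estimate of~\cite[Theorem~3.2]{MNWW} is proved there for small $T$ and
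$\bar m$, whereas the present argument applies whenever the two assumptions hold.

As in~\cite{MNWW}, solvability and regularity are hypotheses of the theorem. The
volume formula of~\cite[Proposition~2]{MNWW}, which also covers Lipschitz lenses,
is neither used nor reproved here. The proofs of Lemma~\ref{lem:stability} and
Proposition~\ref{prop:increment} apply to such lenses unchanged, so an extension
of \eqref{formula} to lenses with corners depends only on the behavior of the
unperturbed functions $u$ and $p$ near the interface.

\begin{thebibliography}{99}

\bibitem{Al}
G.~Alessandrini, \emph{Stable determination of conductivity by boundary
measurements}, Applicable Analysis, 27, 153--172, 1988.

\bibitem{ABFKL}
H.~Ammari, E.~Beretta, E.~Francini, H.~Kang and M.~Lim, \emph{Optimization
algorithm for reconstructing interface changes of a conductivity inclusion from
modal measurements}, Mathematics of Computation, 79, 1757--1777, 2010.

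\bibitem{BFV}
E.~Beretta, E.~Francini and S.~Vessella, \emph{Differentiability of the Dirichlet
to Neumann map under movements of polygonal inclusions with an application to
shape optimization}, SIAM Journal on Mathematical Analysis, 49(2), 756--776,
2017; arXiv:1606.08129.

\bibitem{Gr}
P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{IKP}
K.~Ito, K.~Kunisch and G.~Peichl, \emph{Variational approach to shape
derivatives}, ESAIM: Control, Optimisation and Calculus of Variations, 14(3),
517--539, 2008.

\bibitem{KP}
B.~Kaltenbacher and G.~Peichl, \emph{The shape derivative for an optimization
problem in lithotripsy}, Evolution Equations and Control Theory, 5, 399--430,
2016.

\bibitem{KR}
B.~Kaltenbacher and W.~Rundell, \emph{On the identification of the nonlinearity
parameter in the Westervelt equation from boundary measurements}, Inverse
Problems and Imaging, 15(5), 865--891, 2021.

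\bibitem{LS}
A.~Laurain and K.~Sturm, \emph{Distributed shape derivative via averaged adjoint
method and applications}, ESAIM: Mathematical Modelling and Numerical Analysis,
50(4), 1241--1267, 2016. Numbering as in arXiv:1509.01816.

\bibitem{MNWW}
M.~Muhr, V.~Nikoli\'c, B.~Wohlmuth and L.~Wunderlich, \emph{Isogeometric shape
optimization for nonlinear ultrasound focusing}, arXiv:1712.05228, 2017.

\bibitem{MS}
F.~Murat and J.~Simon, \emph{\'Etude de probl\`emes d'optimal design}, Lecture
Notes in Computer Science, 41, 54--62, 1976.

\bibitem{NK}
V.~Nikoli\'c and B.~Kaltenbacher, \emph{Sensitivity analysis for shape
optimization of a focusing acoustic lens in lithotripsy}, Applied Mathematics and
Optimization, 76(2), 261--301, 2017; arXiv:1506.02781.

\end{thebibliography}
\end{document}
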